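# ON THE RECOVERY OF A RISK SET FROM FINITELY MANY OF ITS PERIMETERS

Claude

*Autonomous unpublished manuscript*

The divergences $I_{f_p}$, $p\in(1,\infty]$, of Österreicher [9] measure the boundary of the risk set of a testing problem in the $l_p$-norm. This paper asks how accurately their values for $p=2,3,\dots,n$ and $p=\infty$ determine the problem. They can determine at most the symmetrized risk set, and the main result shows that the worst-case accuracy, over arbitrary sample spaces, is only logarithmic. For the probabilities of misleading likelihood ratios, compared in the Lévy distance, it has the exact order $1/\log n$. The prime orders together with $p=\infty$ already achieve this. For the symmetrized risk sets, compared in the Hausdorff distance, the accuracy lies between constant multiples of $(\log n)^{-2}$ and $(\log n)^{-1}$, and for the prime orders it is found up to a factor $\log\log n$. The loss is caused by the zeros of $(1-2^{-s})\zeta(1+s)$ on the imaginary axis.

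The class was extended to $p>0$ by Österreicher and Vajda [10]. Up to a change of variables, $p\mapsto I_{f_p}$ is Gallager's function $E_0$ of a binary channel with uniform input. In that language Guillén i Fàbregas, Land and Martinez [5] and Alsan [1] gave sharp bounds for one order in terms of a single other order. These appear to be the closest earlier results, and we know of none for a growing number of orders. The Rényi divergences of all orders are known to determine a classical testing problem up to equivalence, see Galke, van Luijk and Wilming [4]. For the class $\varphi_\alpha$ of Kafka, Österreicher and Vincze [6] our question is an ordinary moment problem, and $n$ members give polynomial accuracy (Remark 2).

## 1. INTRODUCTION

A *testing problem* is a pair $E=(Q_0,Q_1)$ of probability distributions on some measurable space $(\Omega,\mathcal A)$. Let $q_0,q_1$ be their densities with respect to a dominating measure $\kappa$. The risk set and the *symmetrized risk set* are

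$$R(Q_0,Q_1)=\operatorname{co}\{(Q_0(A),Q_1(A^c)):A\in\mathcal A\},\qquad \bar R_E=\tfrac12\big(R(Q_0,Q_1)+R(Q_1,Q_0)\big).$$

Let $\nu_E$ be the image on $[0,1]$ of the measure $\max(q_0,q_1)\,d\kappa$ under the map $u=\min(q_0,q_1)/\max(q_0,q_1)$. With

$$N_p(u)=(1+u^p)^{1/p},\qquad N_\infty(u)=1,$$

the divergences of [9] are

$$I_{f_p}(E)=\int N_p\,d\nu_E-2^{1/p},\qquad p\in(1,\infty].$$

Furthermore let $\beta_E(t)=\int_{\{u\le t\}}u\,d\nu_E$ for $t\in\mathbb R$.

**Definition.** Let $d_H(E,E')$ be the Hausdorff distance of $\bar R_E$ and $\bar R_{E'}$. Let $d_L(E,E')$ be the Lévy distance of $\beta_E$ and $\beta_{E'}$, i.e. the infimum of all $\delta>0$ with

$$\beta_{E'}(t-\delta)-\delta\le\beta_E(t)\le\beta_{E'}(t+\delta)+\delta\qquad\forall\,t\in\mathbb R.$$

For a set $\Lambda\subset\{2,3,\dots\}$ let $\omega_H(\Lambda)$ and $\omega_L(\Lambda)$ be the suprema of $d_H(E,E')$ and $d_L(E,E')$ over all testing problems $E,E'$ satisfying

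$$I_{f_p}(E)=I_{f_p}(E')\qquad\forall\,p\in\Lambda\cup\{\infty\}.$$

The letters $c,C$ denote positive absolute constants which may change from line to line. Complex powers and logarithms are principal values. We shall use four classical facts, of which the first two can be found in [7], Chapters 2 and 6.

**(P1)** The sum of $1/\lambda$ over the primes $\lambda\le y$ is $\log\log y+\text{const}+O(1/\log y)$.

**(P2)** The Möbius function $\mu$ satisfies $\sum_{m\le y}\mu(m)/m=O((\log y)^{-A})$ for every fixed $A$.

**(H1)** If $\phi$ is holomorphic with $|\phi|\le1$ in $\operatorname{Re}p>a$ and vanishes at finitely many distinct real points $\lambda>a$, then $|\phi(p)|\le\prod_\lambda|p-\lambda|/|p+\lambda-2a|$.

**(H2)** (Paley–Wiener) The Laplace transform maps $L^2((0,\infty),e^{-2\sigma x}dx)$ isometrically onto the Hardy space $\mathcal H^2_\sigma$ of the half-plane $\operatorname{Re}p>\sigma$, normed by $\|\psi\|^2=\sup_{\sigma'>\sigma}\frac1{2\pi}\int|\psi(\sigma'+iy)|^2dy$.

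**Remark 1.** Two ingredients of the proof have well-known models. Salem [12] related the dilations of $1/(e^x+1)$ to the zeros of $\zeta$, and Báez-Duarte, Balazard, Landreau and Saias [2] showed that zeros on the critical line force logarithmically slow approximation in the Nyman–Beurling problem. Lemma 3 is an analogue of Newman's inequality [8] and of the decay estimates for Müntz polynomials (see [3], Chapter 4). The functions $N_p(e^{-x})$ are neither exponentials nor dilations of one function, so these results do not apply directly.

## 2. THE MAIN RESULT

We begin by translating the question into one about measures on $[0,1]$.

**Lemma 1.** (a) The measures $\nu_E$ are exactly the positive measures $\nu$ on $[0,1]$ with $\int(1+u)\,d\nu=2$. Each of them belongs to a problem with $R(Q_0,Q_1)=\bar R_E$.

(b) For all $E,E'$,

$$d_H(E,E')=\max_{0\le t\le1}\frac1{2\sqrt{1+t^2}}\Big|\int(t-u)_+\,d(\nu_E-\nu_{E'})\Big|.$$

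*Proof.* (a) We have $\int(1+u)\,d\nu_E=\int(q_0+q_1)\,d\kappa=2$. Conversely, take two copies of $[0,1]$, each carrying $\nu/2$. Let $(q_0,q_1)$ be $(1,u)$ on the first and $(u,1)$ on the second.

(b) The support function of $R(Q_0,Q_1)-(\frac12,\frac12)$ is $\frac12\int|aq_0-bq_1|\,d\kappa$. Hence that of $\bar R_E-(\frac12,\frac12)$ is

$$h(a,b)=\tfrac14\int\big(|a-bu|+|au-b|\big)\,d\nu_E.$$

It satisfies $h(a,b)=h(b,a)=h(-a,-b)$ and does not depend on $E$ if $ab\le0$. For $t\in[0,1]$ we have $h(1,t)=\frac{1-t}2+\frac12\int(t-u)_+\,d\nu_E$. Finally, the Hausdorff distance is the largest difference of the support functions on the unit circle. $\square$

Thus $\nu_E$, $\bar R_E$ and $\beta_E$ determine each other, and the divergences depend on $E$ only through them.

**Interpretation of the two distances.** For $t\in(0,1)$,

$$\tfrac12\beta_E(t)=\tfrac12Q_0(q_0\le tq_1)+\tfrac12Q_1(q_1\le tq_0).$$

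This is the probability, under equal priors, that the likelihood ratio favours the false hypothesis by a factor of at least $1/t$ (cf. Royall [11]). It is also the abscissa of a point where a line of slope $-1/t$ supports $\bar R_E$ from below. So $d_H$ compares supporting lines, while $d_L$ compares their points of contact.

**Remark 2.** For comparison, consider the divergences given by $\varphi_{1/k}(u)=|1-u|^k(1+u)^{1-k}$, $k=1,\dots,n$. They are the moments of $(1-u)/(1+u)$ with respect to $(1+u)\,d\nu_E$. Suppose they agree for $E$ and $E'$. By Jackson's theorem, $|\int h\,d(\nu_E-\nu_{E'})|\le CK/n$ whenever $h$ and its Lipschitz constant are bounded by $K$. Hence $d_H\le C/n$ and $d_L\le C/\sqrt n$.

To guarantee a given accuracy, the perimeters of orders $2,\dots,n$ require an exponentially larger $n$.

**Theorem.** There are absolute constants $c,C>0$ with the following property. Let $n\ge3$, $\Lambda\subset\{2,\dots,n\}$ and $S=1+\sum_{p\in\Lambda}1/p$.

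(a) If $\Lambda$ contains all primes up to $n$, then

$$\omega_L(\Lambda)\le\frac C{\log n}\qquad\text{and}\qquad\omega_H(\Lambda)\le\frac C{\log n}.$$

(b) For every $\Lambda\subset\{2,\dots,n\}$,

$$\omega_L(\Lambda)\ge\frac c{\log n}\qquad\text{and}\qquad\omega_H(\Lambda)\ge\frac c{S\log n}.$$

**Remark 3.** So $\omega_L$ has the exact order $1/\log n$ for every set between the primes and the integers up to $n$. For the primes, $S\le C\log\log n$ and hence $\omega_H=(\log n)^{-1+o(1)}$. For $\Lambda=\{2,\dots,n\}$ we obtain $c(\log n)^{-2}\le\omega_H\le C(\log n)^{-1}$. The exact order of $\omega_H$ is left open.

**Remark 4.** The octagonal norm $\max(\|\cdot\|_1,(1+t)\|\cdot\|_\infty)$ takes the value $1+u+(t-u)_+$ at $(1,u)$. By part (b) and Lemma 1, for every $n\ge3$ one of these norms has distance at least $c(\log n)^{-2}$, in the uniform norm on $[-1,1]^2$, from every linear combination of $\|\cdot\|_1,\dots,\|\cdot\|_n,\|\cdot\|_\infty$.

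Both parts of the Theorem rest on a comparison of $p(N_p(u)-1)$ with $\log(1+u^p)$. For $|w|<1$,

$$p\big((1+w)^{1/p}-1\big)=\sum_{k\ge1}b_k(p)w^k,\qquad b_k(p)=\frac{(-1)^{k-1}}k\prod_{j=1}^{k-1}\Big(1-\frac1{jp}\Big),\tag{1}$$

and the numbers $b_k(\infty)=(-1)^{k-1}/k$ are the coefficients of $\log(1+w)$. Moreover,

$$w-w^2=\sum_{m\ge1}\frac{\mu(m)}m\log(1+w^m).\tag{2}$$

This follows from $w=-\sum_m\frac{\mu(m)}m\log(1-w^m)$ and $1+w^m=(1-w^{2m})/(1-w^m)$.

**Lemma 2.** For $\operatorname{Re}z>0$,

$$|1+e^{-z}|\ge\frac{\operatorname{Re}z}{2|z|}.\tag{3}$$

Let $\operatorname{Re}p\ge\frac18$, $e_k(p)=b_k(p)-b_k(\infty)$ and $r_k(p)=\sum_{l>k}e_l(p)$. Then $|(1+u^p)^{\theta/p}|\le C$ for $u,\theta\in[0,1]$, and

$$|b_k(p)|\le\frac Ck,\qquad|e_k(p)|+|r_k(p)|\le\frac{C\log(k+1)}{k|p|}.\tag{4}$$

*Proof.* If $|z|\le1$, then $\operatorname{Re}e^{-z}>0$. Otherwise $|e^{-z}|\le e^{-\operatorname{Re}z/|z|}$. This gives (3). The next assertion holds because $\operatorname{Re}(1/p)>0$, $|1/p|\le8$, $|1+u^p|\le2$ and $|\arg(1+u^p)|\le\pi/2$.

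Let $\pi_k$ be the product in (1). Since $|1-\frac1{jp}|^2\le1+64/j^2$, we have $|\pi_k|\le C$ and therefore $|\pi_{k+1}-\pi_k|\le C/(k|p|)$. This yields the bounds for $b_k$ and $e_k$, and also

$$|e_k(p)+e_{k+1}(p)|\le\frac{C\log(k+1)}{k^2|p|}.$$

Summing in pairs gives the bound for $r_k$. $\square$

From now on we write $X=\log n$.

## 3. THE UPPER BOUNDS

*Proof of part (a).* Both distances are bounded, so we may assume that $n$ is large. Let $E,E'$ have equal divergences for $p\in\Lambda\cup\{\infty\}$, and put $\xi=\nu_E-\nu_{E'}$. Then $\|\xi\|\le4$, and $\xi$ annihilates $N_1$, $N_\infty$ and $N_\lambda$ for all primes $\lambda\le n$. The functions

$$F(p)=\int u^p\,d\xi,\qquad G(p)=\int\log(1+u^p)\,d\xi,\qquad L(p)=p\int(N_p-1)\,d\xi$$

and $D=L-G$ are holomorphic in $\operatorname{Re}p>0$.

Let $J=\lfloor\frac18\log_2n\rfloor$. Let $\bar\xi$ be the arithmetic mean of the images of $\xi$ under the maps $u\mapsto u^{2^j}$, $J\le j<2J$, and put $\bar F(p)=\int u^p\,d\bar\xi$. We show that $\bar\xi$ is small and that $\xi$ is close to $\bar\xi$.

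*Step 1: the function $L$.* We have $p(N_p-1)=\log(1+u^p)\int_0^1(1+u^p)^{\theta/p}d\theta$. By Lemma 2, $L(p)/\log(2+p)$ is therefore bounded by $C$ in $\operatorname{Re}p>\frac18$. It vanishes at the primes $\lambda\le n$. Write $\sigma=\operatorname{Re}p$. Since

$$|p+\lambda-\tfrac14|^2-|p-\lambda|^2=4(\sigma-\tfrac18)(\lambda-\tfrac18),$$

(H1) gives

$$|L(p)|\le C\log(2+|p|)\,e^{-(2\sigma-1/4)\Sigma},\qquad\Sigma=\sum_{\lambda\le n\text{ prime}}\frac{\lambda-1/8}{(|p|+\lambda)^2}.$$

Let $|p|\le n^{3/4}$. Each term of $\Sigma$ is positive and at least $1/\lambda-(2|p|+1)/\lambda^2$. By (P1), the primes above $2+|p|$ give $\Sigma\ge\log X-\log\log(2+|p|)-C$, and the primes above $n^{3/4}$ give $\Sigma\ge c$. For $\sigma\ge\frac34$ we have $2\sigma-\frac14\ge\frac98+\frac\sigma6$. Hence

$$|L(p)|\le C\log^3(2+|p|)\,e^{-c\operatorname{Re}p}\,X^{-9/8}\qquad(\operatorname{Re}p\ge\tfrac34,\ |p|\le n^{3/4}).\tag{5}$$

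*Step 2: the measure $\bar\xi$.* For real $q\ge1$ we have $|D(q)|\le C/q$. So (5) gives $|G(2^j\rho)|\le C/X$ for $J\le j<2J$ and $1\le\rho\le X$. For a continuous function $h$ put $h_\rho(u)=h(u)-h(1)\log_2(1+u^\rho)$. Then

$$\Big|\int h\,d\bar\xi\Big|\le\frac CX\Big(|h(1)|+\sup_u\sum_{j\ge0}|h_\rho(u^{2^j})|\Big)\qquad(1\le\rho\le X).\tag{6}$$

For $h(u)=u^p$ with $\operatorname{Re}p\ge\frac34$ we have $|h_1(e^{-x})|\le C\min(|p|x,e^{-3x/4})$. Consequently

$$|\bar F(p)|\le C\log(2+|p|)/X\le C|p|^{1/4}/X.\tag{7}$$

*Step 3: Möbius inversion.* Let $\operatorname{Re}p\ge\frac34$, $|p|\le X^4$ and $q=2^lp$ with $l\ge0$. By (3), the function $y\mapsto\log(1+e^{-qy})$ has total variation at most $2(|q|/\operatorname{Re}q)^2\le CX^8$ on $[0,\infty)$, and it tends to $0$. Apply partial summation to the tail of (2) with $w=u^q$, using (P2) with $A=11$. This gives

$$\Big|u^q-u^{2q}-\sum_{m\le n^{1/4}}\frac{\mu(m)}m\log(1+u^{mq})\Big|\le CX^{-3}$$

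for $u<1$. For $u=1$ the same bound follows directly from (P2).

Integrate against $\xi$, sum over $0\le l<j$, and average over $J\le j<2J$. Then insert $G=L-D$. All arguments $2^lmp$ which occur have modulus at most $n^{3/4}$, so by (5) the terms with $L$ contribute at most $C(\log X)^3X^{-9/8}$. Therefore

$$|F(p)-\bar F(p)|\le CX^{-17/16}+\sum_{l\ge0}\sum_{m\ge1}\frac{|D(2^lmp)|}m.\tag{8}$$

*Step 4: the function $D$.* The function

$$\Psi(\sigma)=\sup_{\operatorname{Re}p\ge\sigma}|F(p)|\,|p|^{-1/4}$$

is finite and decreasing. Let $\operatorname{Re}q\ge\sigma\ge\frac34$. Partial summation in (1) gives

$$D(q)=r_1(q)F(2q)+\sum_{k\ge2}r_k(q)\big(F((k+1)q)-F(kq)\big).$$

Termwise integration is allowed because $\sum_k|u^{(k+1)q}-u^{kq}|\le|q|/\operatorname{Re}q$; at $u=1$ one uses Abel's theorem.

For $k\ge2$, the discs of radius $k\operatorname{Re}q/4$ centred on the segment $[kq,(k+1)q]$ lie in $\{\operatorname{Re}z\ge\frac32\sigma,\ |z|\le2k|q|\}$. Cauchy's estimate thus yields

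$$|F((k+1)q)-F(kq)|\le C\,\Psi(\tfrac32\sigma)\,|kq|^{1/4}\min(1,|q|/k).$$

Bounding the minimum by $(|q|/k)^{1/2}$ and using (4), we get $|D(q)|\le C\,\Psi(\frac32\sigma)|q|^{-1/4}$. So (8) becomes

$$|F(p)-\bar F(p)|\le CX^{-17/16}+C\,\Psi(\tfrac32\sigma)|p|^{-1/4}\qquad(\operatorname{Re}p\ge\sigma\ge\tfrac34,\ |p|\le X^4).\tag{9}$$

For $|p|>X^4$ we have trivially $|F(p)||p|^{-1/4}\le4/X$. Together with (7) and (9) this gives

$$\Psi(\sigma)\le\frac CX+\frac C{\sqrt\sigma}\,\Psi(\tfrac32\sigma)\qquad(\sigma\ge\tfrac34).$$

For a sufficiently large absolute $\sigma$ the last term is at most $\Psi(\sigma)/2$, whence $\Psi(\sigma)\le C/X$. A bounded number of further applications of the inequality gives

$$\Psi(\tfrac34)\le C/X.\tag{10}$$

*Step 5: the two distances.* By Mellin inversion and (10), for $t\in(0,1]$,

$$\Big|\int\min(t,u)\,d\xi\Big|=\Big|\frac1{2\pi i}\int_{\operatorname{Re}z=3/4}\frac{t^{1-z}F(z)}{z(1-z)}\,dz\Big|\le\frac CX.$$

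Since $(t-u)_+=t-\min(t,u)$ and $\xi$ has total mass $0$, Lemma 1 gives $d_H(E,E')\le C/X$.

Next let $0\le t\le1-2/X$. Let $\chi$ equal $1$ on $[0,t]$, vanish on $[t+1/X,\infty)$ and be linear in between. Put $h(u)=u\chi(u)$. On $\operatorname{Re}z=\frac34$ the Mellin transform

$$\int_0^\infty h(u)u^{-z-1}du=\frac X{1-z}\int_t^{t+1/X}v^{1-z}dv$$

is bounded by $C\min(|z|^{-1},X|z|^{-2})$. Use Mellin inversion, with (9) and (10) for $|z|\le X^4$ and with $|F-\bar F|\le8$ elsewhere. This gives

$$\Big|\int h\,d(\xi-\bar\xi)\Big|\le C\big(X^{-17/16}\log X+X^{-1}+X^{-3}\big)\le\frac CX.$$

Now apply (6) to $g(u)=u-h(u)$ with $\rho=1/(1-t)$, and write $u=e^{-x}$. If $\rho x\le\frac12$, then $u\ge t+1/X$ and $g(u)=u$. For all $x$,

$$0\le\rho x\,g(u)\le\frac{-u\log u}{1-t}\,1_{\{u>t\}}\le1.$$

Hence $|g_\rho(e^{-x})|\le C\min(\rho x,(\rho x)^{-1})$, and (6) gives $|\int g\,d\bar\xi|\le C/X$. As $|\bar F(1)|\le C/X$ by (7), we conclude that $|\int h\,d\xi|\le C/X$. Therefore

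$$\beta_E(t)\le\int h\,d\nu_E\le\int h\,d\nu_{E'}+\frac CX\le\beta_{E'}\Big(t+\frac2X\Big)+\frac CX.$$

The inequality between the outer terms is trivial for $t<0$. It also holds for $t>1-2/X$, because $\beta_E(1)=\beta_{E'}(1)$. Interchanging $E$ and $E'$, we obtain $d_L(E,E')\le C/X$. $\square$

## 4. THE LOWER BOUNDS

We use the variable $x=-\log u$. Put $\Lambda_1=\Lambda\cup\{1\}$, and let $V$ be the space of all functions

$$H(x)=\sum_{\lambda\in\Lambda_1}c_\lambda\,\lambda\big(N_\lambda(e^{-x})-1\big),\qquad c_\lambda\in\mathbb R.$$

Write $\|f\|_{\sigma,a}^2=\int_a^\infty|f|^2e^{2\sigma x}dx$ and $\|f\|_\sigma=\|f\|_{\sigma,0}$. The supremum norm on $(0,\infty)$ is $\|f\|_\infty$.

Lemma 4 below gives linear identities which all $N_p$ satisfy, but which are not given by finite measures. Lemma 3 allows us to truncate them on $V$.

**Lemma 3.** Every $H\in V$ satisfies $\|H\|_{1/2}\le Ce^S\|H\|_\infty$ and $\|H'\|_\infty\le Cn^7\|H\|_\infty$.

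*Proof.* Put $g(x)=\sum c_\lambda e^{-\lambda x}$, and let $\sigma\in\{\frac14,\frac12\}$. By (H2),

$$\|g\|_\sigma=\sup\Big\{\Big|\sum c_\lambda\psi(\lambda)\Big|:\psi\in\mathcal H^2_\sigma,\ \|\psi\|\le1\Big\}.\tag{11}$$

For $\phi$ bounded and holomorphic in $\operatorname{Re}p>\sigma$, put $\phi[g](x)=\sum c_\lambda\phi(\lambda)e^{-\lambda x}$. Applying (11) to translates gives $\|\phi[g]\|_{\sigma,a}\le\sup|\phi|\cdot\|g\|_{\sigma,a}$. A substitution shows that, for $k\ge1$,

$$\|f(k\,\cdot)\|_{\sigma,a}\le k^{-1/2}e^{-\sigma(k-1)a}\|f\|_{\sigma,ka}.\tag{12}$$

By (1) we have $H(x)=g(x)+\sum_{k\ge2}b_k[g](kx)$. So (4) and (12) give

$$\|H-g\|_{\sigma,a}\le Ce^{-\sigma a}\|g\|_{\sigma,2a}\qquad(a\ge0).\tag{13}$$

We first show that

$$\|g\|_{1/4}\le C\|H\|_{1/4}.\tag{14}$$

For $a$ beyond an absolute bound, (13) gives $\|g\|_{1/4,a}\le2\|H\|_{1/4}$. Halving $a$ repeatedly in (13), we get $\|g\|_{1/4,a}\le C(a)\|H\|_{1/4}$ for every $a>0$, where $C(a)$ depends on $a$ only.

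To reach $a=0$, put $H_0(x)=\sum c_\lambda\log(1+e^{-\lambda x})$ and $g_1(x)=\int_x^\infty g$. By (2) and (1),

$$g(x)=\sum_{l\ge0}\sum_{m\ge1}\frac{\mu(m)}mH_0(2^lmx),\qquad H(x)-H_0(x)=\sum_{k\ge2}(p\,e_k)[g_1](kx).$$

Hence (4) and (12) give

$$\|g\|_{1/4}\le C\|H_0\|_{1/4}\le C\|H\|_{1/4}+C\|g_1\|_{1/4}.$$

With respect to $\|\cdot\|_{1/4}$, the operator $f\mapsto\int_x^\infty f$ has norm at most $4$. On functions supported in $[0,a]$, $a\le1$, its norm is at most $Ca$. Thus $\|g_1\|_{1/4}\le Ca\|g\|_{1/4}+4\|g\|_{1/4,a}$. Choosing a small absolute $a$ proves (14).

Next let

$$\hat g(p)=\sum_{\lambda\in\Lambda_1}\frac{c_\lambda}{\lambda-p},\qquad B(p)=\prod_{\lambda\in\Lambda_1}\frac{p-\lambda}{p+\lambda-1/2}.$$

By Plancherel's theorem, $\|g\|_\sigma^2=\frac1{2\pi}\int|\hat g(\sigma+iy)|^2dy$. The product $\hat gB$ belongs to $\mathcal H^2_{1/4}$. We have $|B|=1$ on $\operatorname{Re}p=\frac14$, and $|B|\ge\prod(1-\frac1{2\lambda})\ge ce^{-S/2}$ on $\operatorname{Re}p=\frac12$. Hence $\|g\|_{1/2}\le Ce^{S/2}\|g\|_{1/4}$. With (13) and (14) this gives

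$$\|H\|_{1/2}\le C\|g\|_{1/2}\le Ce^{S/2}\|H\|_{1/4}.$$

On the other hand, $\|H\|_{1/4}\le\sqrt2\,e^{a/4}\|H\|_\infty+e^{-a/4}\|H\|_{1/2}$ for all $a\ge0$. Taking $e^{a/4}$ to be a large absolute multiple of $e^{S/2}$, we obtain

$$\|H\|_{1/2}\le C\|g\|_{1/2}\le Ce^S\|H\|_\infty.\tag{15}$$

Finally, fix $x>0$. Then $-H'(x)=\sum c_\lambda\phi(\lambda)$ with $\phi(p)=pe^{-px}(1+e^{-px})^{1/p-1}$. On $\operatorname{Re}p\ge\frac12$, Lemma 2 gives $|\phi(p)|\le C|p|^2$. The factors of $B$ have modulus at most $1$ there, so $|1-B(p)|\le\sum_\lambda2\lambda/|p|\le2n^2/|p|$. Thus $\psi=\phi\cdot(1-B)^3$ agrees with $\phi$ on $\Lambda_1$ and has norm at most $Cn^6$ in $\mathcal H^2_{1/2}$. The second assertion follows from (11), (15) and $e^S\le en$. $\square$

**Lemma 4.** Let $s=i\tau$, where $\tau$ is a positive integer multiple of $2\pi/\log2$. There is a function $M_s(x)=x^s\sum_{j\ge0}\alpha_j(s)x^j$ on $(0,\infty)$ with $\alpha_0(s)=1$ and

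$$|\alpha_j(s)|\le C\tau^{1/2}(2/\tau)^j,\qquad|M_s(x)|+|xM_s'(x)|\le C\tau^Ce^{x/4},\tag{16}$$

such that

$$\int_0^\infty M_s(x)\,\frac d{dx}N_p(e^{-x})\,dx=0\qquad\forall\,p\in[1,\infty).\tag{17}$$

*Proof.* For $\operatorname{Re}z>-1$, the function

$$A(\varepsilon,z)=\frac1{\Gamma(1+z)}\int_0^\infty y^ze^{-y}(1+e^{-y})^{\varepsilon-1}dy=\sum_{m\ge0}A_m(z)\varepsilon^m$$

is entire in $\varepsilon$, and

$$-p\int_0^\infty x^z\frac d{dx}N_p(e^{-x})\,dx=\Gamma(1+z)\,p^{-z}A(1/p,z).\tag{18}$$

Its constant term is $A_0(z)=(1-2^{-z})\zeta(1+z)$. Hence $A_0(s)=0$, whereas $|A_0(s+j)|\ge1-\sum_{k\ge2}k^{-2}>\frac13$ for $j\ge1$.

For $\rho\in\{\frac12,8\}$ and integers $l\ge0$, put $\delta_l=\max_{|\varepsilon|\le\rho}|A(\varepsilon,s+l)-1|$. For $|\varepsilon|\le\rho$ we have $|b_k(1/\varepsilon)|\le Ck^{\rho-1}$. Differentiating (1) and integrating termwise gives

$$A(\varepsilon,z)=\sum_{k\ge1}b_k(1/\varepsilon)k^{-z}\qquad(\operatorname{Re}z>\rho).$$

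So $\delta_l\le C2^{-l}$ for $l>\rho$. Two cases remain.

*Case $\rho=\frac12$, $l=0$.* When consecutive terms are paired, the series converges locally uniformly in $\operatorname{Re}z>-\frac12$, so it still represents $A$ there. At $z=s$ the pair starting at $k$ is at most $C\min(k^{-1/2},\tau k^{-3/2})$ in modulus. Hence $\delta_0\le C\tau^{1/2}$.

*Case $\rho=8$, $l\le8$.* Turn the path of integration to the ray $\arg y=\pi/2-1/\tau$. On it $|y^s|=e^{1-\pi\tau/2}$ and $|e^{-y}|\le e^{-c|y|/\tau}$, and by (3) also $|(1+e^{-y})^{\varepsilon-1}|\le C\tau^9$. Since $|\Gamma(1+s+l)|\ge e^{-\pi\tau/2}$, we get $\delta_l\le C\tau^{18}$.

Now define $a_0=1$ and

$$a_jA_0(s+j)=-\sum_{l<j}a_lA_{j-l}(s+l)\qquad(j\ge1).\tag{19}$$

Cauchy's estimate gives $|a_j|\rho^j\le3\sum_{l<j}\delta_l|a_l|\rho^l$ for $j\ge1$. By induction, $|a_j|\rho^j\le\prod_{l<j}(1+3\delta_l)$. The two values of $\rho$ yield

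$$|a_j|\le C\tau^{1/2}2^j\qquad\text{and}\qquad|a_j|\le C\tau^C8^{-j}.$$

Put $\alpha_j(s)=a_j/((s+1)\cdots(s+j))$. The denominator has modulus at least $\max(\tau^j,j!)$, which proves (16) and permits termwise integration in (17). By (18), the integral in (17) is a multiple of

$$\sum_{j\ge0}a_j\varepsilon^jA(\varepsilon,s+j),\qquad\varepsilon=1/p.$$

This series converges uniformly for $|\varepsilon|\le2$. All its Taylor coefficients vanish, by $A_0(s)=0$ and (19). $\square$

*Proof of part (b).* Let $T=\lceil T_0S\rceil$, where $T_0\ge8$ is a large absolute constant. Until $T_0$ is fixed in Step 3, no constant depends on it.

*Step 1: a superposition with sharp peaks.* Let $s_k=2\pi ik/\log2$ and $\gamma_k=T^{-2}(T-|k-2T|)$ for $T<k<3T$. Put

$$M=\operatorname{Re}\sum_k\gamma_kM_{s_k},\qquad P(x)=\operatorname{Re}\sum_k\gamma_kx^{s_k}=\cos(4\pi Ty)\Big(\frac{\sin\pi Ty}{T\sin\pi y}\Big)^2,\quad y=\log_2x.$$

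Then $|P|\le1$, $|xP'(x)|\le CT$, $P(1)=1$ and $P(2^{1/T})=0$. As a function of $y$, $P$ is a trigonometric polynomial of degree less than $3T$ with $\int_0^1|P|\,dy\le1/T$. By Bernstein's inequality in $L^1$, its variation on each interval $[v/2,v]$ of the $x$-axis is at most $C$.

By (16), $|\alpha_j(s_k)|\le CT^{1/2}(4T)^{-j}$. Since $\sum\gamma_k=1$, it follows that

$$|M-P|\le CT^{-1/2}\ \text{ on }(0,2],\qquad|M'|\le CT\ \text{ on }[\tfrac12,2].\tag{20}$$

Let $v\le T$. The functions $x^{s_k}$ are orthogonal on $[v/2,v]$ with respect to $dx/x$, and $\sum\gamma_k^2\le1/T$. By the Cauchy–Schwarz inequality, the variation of $M-P$ on $[v/2,v]$ is therefore at most

$$\sum_{j\ge1}v^j\int_{v/2}^v\Big|\sum_k\gamma_k\alpha_j(s_k)(s_k+j)x^{s_k}\Big|\frac{dx}x\le C\sum_{j\ge1}(T+j)\Big(\frac v{4T}\Big)^j\le Cv.$$

So the variation of $M-P$ on $(0,T]$ is at most $CT$.

*Step 2: truncation.* Let $x_1=n^{-7}/T$. Let $\xi_0$ be the measure with an atom of mass $M(x_1)$ at $x_1$ and density $M'$ on $(x_1,T]$. By Step 1, $\|\xi_0\|\le C(X+T)$. For $H\in V$, (17) and an integration by parts give

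$$\int H\,d\xi_0=\int_0^{x_1}MH'\,dx-\int_T^\infty M'H\,dx.$$

Using Lemma 3, (16), (20) and $S\le T/8$, we obtain

$$\Big|\int H\,d\xi_0\Big|\le C\big(x_1n^7+T^Ce^{S-T/4}\big)\|H\|_\infty\le\frac CT\|H\|_\infty.$$

We now return to the variable $u\in[0,1]$. By the Hahn–Banach and Riesz theorems there is a real measure $\xi_1$ with $\|\xi_1\|\le C/T$ which agrees with $\xi_0$ on $V$. Add to $\xi_0-\xi_1$ an atom at $u=0$ which makes the total mass zero, and call the result $\xi$. All elements of $V$ vanish at $u=0$. Hence

$$\int N_p\,d\xi=0\quad\forall\,p\in\Lambda\cup\{1,\infty\},\qquad\|\xi\|\le W:=C(X+T).$$

Let $\xi^\pm$ be the positive and negative parts of $\xi$. They have the same integral of $1+u$, and it is at most $2W$. Adding one and the same atom at $0$ to $\xi^+/W$ and $\xi^-/W$, we thus get two measures satisfying the condition of Lemma 1(a). They belong to testing problems $E,E'$ with $\nu_E-\nu_{E'}=\xi/W$. These problems have equal divergences for all $p\in\Lambda\cup\{\infty\}$.

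*Step 3: the two distances.* For $t\in[e^{-2},e^{-1/2}]$, (20) gives

$$\xi([0,t])=-\xi((t,1])=-P(-\log t)+O(T^{-1/2}).\tag{21}$$

It also gives

$$|\xi|(I)\le CT|I|+C/T\tag{22}$$

for every interval $I\subset[e^{-2},e^{-1/2}]$.

Put $t_1=e^{-1}$. If $T_0$ is large, (21) shows that $\xi([0,t])\le-\frac12$ for $|t-t_1|\le c/T$. Hence the function

$$t\mapsto\int(t-u)_+\,d\xi=\int_0^t\xi([0,v])\,dv$$

has modulus at least $c/T$ somewhere. By Lemma 1(b), $d_H(E,E')\ge c/(TW)$.

Put $t_2=\exp(-2^{1/T})$, so that $0<t_1-t_2\le C/T$. By (21) and (22),

$$\int_{(t_2,t_1]}u\,d\xi=-e^{-1}+O(T^{-1/2}).$$

The left side is the increment of $W(\beta_E-\beta_{E'})$ between $t_2$ and $t_1$. Suppose that $d_L(E,E')<\delta\le\frac1{100}$. For $t\in\{t_1,t_2\}$, the definition of $d_L$ and (22) give

$$W|\beta_E(t)-\beta_{E'}(t)|\le W\delta+\xi^-([t-\delta,t+\delta])\le(W+CT)\delta+C/T.$$

Therefore $e^{-1}-CT^{-1/2}\le CW\delta$. For $T_0$ large this implies $d_L(E,E')\ge c/W$.

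Fix such a $T_0$. Since $S\le1+X$, we have $T\le CS$ and $W\le CX$. Hence $d_L(E,E')\ge c/X$ and $d_H(E,E')\ge c/(SX)$. $\square$
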